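\documentclass{amsart}
\usepackage{amssymb,mathtools,hyperref,fullpage}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\qrej}{q_{\mathrm{rej}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Recognizing the values of turn-based stopping games is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaubert and Vlassopoulos lift every ReLU neural net to an order-preserving map, the value of a turn-based stopping game viewed as a function of its terminal reward. We ask which maps are values of such games. When arbitrary finite action sets are allowed, every order-preserving piecewise-linear map is a value. We show that when the only actions are to stop or to continue, no algorithm decides whether a given order-preserving piecewise-linear map on a cube is a value. This holds in a fixed dimension, and even if the horizon is bounded by a constant. It follows that one cannot decide whether a given ReLU net can be rewritten so that its interval bounds are exact on every box. Moreover, when such a rewriting exists, no computable function bounds its size.
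\end{abstract}

\maketitle
{\small\tableofcontents}

\section{Introduction}

\subsection{Summary of results}
In~\cite{GV}, a ReLU neural net is turned into a zero-sum game whose two players, \emph{Max} and \emph{Min}, can only stop or continue. The value of this game is an order-preserving function of the terminal reward. At the reward $(x,-x)$ it gives the output of the net. At the reward $(\overline x,-\underline x)$ it bounds this output on the box $[\underline x,\overline x]$, and the bound is that of interval arithmetic \cite[\S5.2]{GV}.

This suggests an inverse problem: \emph{which maps are values of stopping games?} A value is continuous, piecewise linear and order preserving. For general turn-based games these conditions suffice, because such a map is a max-min of its affine pieces~\cite{Ovch}. For stopping games they do not, as $\max(x_1,x_2)$ shows. One might expect a few more conditions on the linearity regions to complete the list. We prove that there is no effective criterion at all.

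\begin{theorem}\label{th-main}
There are integers $n$ and $L_0$ with the following property. Consider the ReLU nets with rational parameters that compute an order-preserving map $f:[0,1]^n\to\R$. No recursive set of such nets contains all those for which $f$ is the value of a stopping game of horizon at most $L_0$, and excludes all those for which $f$ is not the value of any stopping game.
\end{theorem}

In particular, \emph{it is undecidable whether $f$ is the value of a stopping game}. The set of positive instances is recursively enumerable, since for each fixed game graph the question is a sentence of the first-order theory of the reals.

An order-preserving map is a value if and only if some net computes it with exact interval bounds (Proposition~\ref{prop-exact}). Hence \emph{it is undecidable whether a ReLU net has an equivalent net with exact interval bounds} (Corollary~\ref{cor-ibp}). The number of neurons needed for exactness exceeds every computable function of the size of the given net, even when $L_0$ hidden layers suffice (Corollary~\ref{cor-size}).

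\subsection{The map associated with a counter machine}
Near a given point, an increase of the value must be drawn from some coordinate of the terminal reward. Suppose that the terminal reward is then moved up and down in such a way that the value never drops. We show that one and the same coordinate must remain usable throughout (Lemma~\ref{lem-chain}).

We build a map $F_\iota$ for which such moves simulate the run of a counter machine on the input $\iota$. Two coordinates, $a$ and $b$, can supply the value. Only $a$ is usable in the initial configuration, and only $b$ is usable after a rejection. So if the machine rejects, $F_\iota$ is not a value. If the machine accepts, we construct a game that draws on $a$ in a tube around the run and on $b$ outside it. Table~\ref{tab} summarizes the encoding.

The difficulty is that $F_\iota$ has to be written down without knowing the run. Every trace of the tube must therefore cancel, at every point of the cube. We achieve this with a gluing result (Proposition~\ref{prop-switch}), whose cost is a linear term independent of the number of pieces glued.

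\begin{table}[h]
\centering
\caption{\textbf{Counter machine / piecewise-linear map correspondence}}\label{tab}
\footnotesize
\begin{tabular}{|l|l|}
\hline
\textbf{Counter machine} & \textbf{The map $F_\iota$}\\ \hline
counter equal to $j$ & pair of terminal rewards $(2^jh,-2^jh)$\\ \hline
guard and effect of a rule & tests, switched on and off by marker coordinates\\ \hline
run & chain of comparable terminal rewards along which $F_\iota$ never drops\\ \hline
rejection & $F_\iota$ is not the value of any stopping game\\ \hline
acceptance & $F_\iota$ is the value of a stopping game of horizon at most $L_0$\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}
The closest results concern the expressivity of interval bounds. Baader, Mirman and Vechev~\cite{BMV} proved that every continuous function on a cube can be approximated by a ReLU net whose interval bounds are accurate up to any prescribed positive tolerance. Wang, Albarghouthi, Prakriya and Jha~\cite{WAPJ} extended this to other activations and showed that constructing such nets is computationally hard. With zero tolerance, impossible instances were found in~\cite{MBV}. Baader, M\"uller, Mao and Vechev~\cite{BMMV} showed that exact bounds can be achieved for monotone piecewise-linear functions of one variable, and cannot be achieved for $\max(x_1,x_2)$. Corollary~\ref{cor-ibp} shows that the boundary between the possible and the impossible cases is not computable. Cutting a function into slices, as in Lemma~\ref{lem-slice}, is the device used for approximation in~\cite{BMV}. Here we need it to be exact.

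Values of stopping games are also the maps computed by nets with nonnegative weights and activations $\max(0,\cdot)$ and $\min(0,\cdot)$. Such nets approximate all continuous monotone functions~\cite{RS}. Bakaev, Brunck, Hertrich, Reichman and Yehudayoff~\cite{BBHRY} study exact representation with the first activation only, which is the one-player case. They obtain obstructions from the order between gradients, and ask for a characterization. Our construction needs both players and does not answer their question.

In abstract interpretation, undecidability is known for the completeness of an analysis~\cite{GLR} and for the existence of polyhedral or semilinear inductive invariants~\cite{Monniaux,FLOOPW}. Our tube plays the role of such an invariant. Those results concern programs with loops. A ReLU net has none, and the exactness of the bounds of a \emph{given} net is decidable.

\subsection{Organization of the paper}
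Section~\ref{sec-games} recalls stopping games and establishes the obstruction. Section~\ref{sec-machines} recalls reversible counter machines. Section~\ref{sec-glue} proves the gluing result. The map $F_\iota$ is defined in Section~\ref{sec-map}, and Theorem~\ref{th-main} is proved in Section~\ref{sec-proof}. Section~\ref{sec-appli} gives the applications to neural nets.

\section{Basics of stopping games and interval bounds}\label{sec-games}

\subsection{Values of stopping games}
We write
\[
[z]_+\coloneqq\max(0,z),\qquad [z]_-\coloneqq\min(0,z),
\]
and call these two maps the \emph{truncations}. Note that $[z]_-\leq0$ and $z=[z]_++[z]_-$.

A stopping game is played on a finite acyclic graph, and its $j$th terminal state pays $x_j$. The owner of a nonterminal state $i$ either stops, with payoff $0$, or continues. In the second case a reward $r_i\in\R$ is paid, the next state is drawn according to $P_{i,\cdot}$, and later payoffs are multiplied by a factor $\gamma_i\geq0$, which may exceed $1$. The values satisfy
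\[
V_i=\Big[r_i+\gamma_i\sum_jP_{ij}V_j\Big]_\pm ,
\]
with the sign $+$ at the states of \emph{Max} and $-$ at those of \emph{Min}. We allow the game to open with a move that cannot be refused. This amounts to the following definition.

\begin{definition}
An \emph{expression} is built from variables and real constants by linear combinations with nonnegative coefficients and by truncations. Its \emph{horizon} is the nesting depth of its truncations. We denote by $\cG$ the class of maps given by expressions, that is, of values of stopping games. A map defined on a box is said to be in $\cG$ if it is the restriction of such a map.
\end{definition}

The elements of $\cG$ are order preserving, and $\cG$ is stable under substitution. Subtraction is not allowed, but the next lemma gives a partial substitute.

\begin{lemma}\label{lem-compl}
Let $g$ be an expression without constants, and let $\ell_g$ be the linear form obtained by erasing its truncations. Then $\ell_g-g$ is given by an expression whose horizon is at most that of $g$.
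\end{lemma}
\begin{proof}
This is clear for a variable, and it passes to nonnegative combinations. For truncations, use $\ell_z-[z]_\pm=(\ell_z-z)+[z]_\mp$.
\end{proof}

\subsection{Exact interval bounds}
Our ReLU nets are layered and have one affine output. Given a box $[\underline x,\overline x]$, the interval bounds of a neuron $y=[w_0+\sum_jw_jy_j]_+$ are defined recursively by
\begin{equation}\label{e-ibp}
\overline y=\Big[w_0+\sum_j[w_j]_+\overline y_j+\sum_j[w_j]_-\underline y_j\Big]_+,\qquad
\underline y=\Big[w_0+\sum_j[w_j]_+\underline y_j+\sum_j[w_j]_-\overline y_j\Big]_+ .
\end{equation}
The outer truncation is omitted at the output. A net is \emph{exact} if, on every box contained in $[0,1]^n$, the two bounds of its output equal the minimum and the maximum of that output.

\begin{proposition}\label{prop-exact}
An order-preserving map $f:[0,1]^n\to\R$ is in $\cG$ if and only if it is computed by an exact ReLU net. An expression of horizon $L$ yields an exact net with $L$ hidden layers.
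\end{proposition}
\begin{proof}
By~\eqref{e-ibp}, the quantities $\overline y$ and $-\underline y$ are expressions in $(\overline x,-\underline x)$. This is the lift of~\cite[\S5.2]{GV}. If an exact net computes $f$, its upper bound on $[0,x]$ is $f(x)$, and so $f\in\cG$.

Conversely, take an expression for $f$. Realize $[z]_+$ as $\operatorname{ReLU}(z)$ and $[z]_-$ as $-\operatorname{ReLU}(-z)$, and carry a subexpression across a layer by writing $z=[z]_++[z]_-$. By induction, the bounds that~\eqref{e-ibp} assigns to a subexpression $z$ are $z(\underline x)$ and $z(\overline x)$. The net is therefore exact.
\end{proof}

\subsection{An obstruction}
\begin{definition}
A \emph{chain} is a finite sequence of points $x^0(h),\dots,x^p(h)$, each affine in a small parameter $h\geq0$, such that every step is either an \emph{ascent}, $x^i(h)\leq x^{i+1}(h)$ for all small $h$, or a \emph{descent}, $x^i(h)\geq x^{i+1}(h)$ for all small $h$. A continuous piecewise-linear map $g$ is \emph{carried} by the chain if
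\begin{itemize}
\item[(i)] $g(x^i(0))$ does not depend on $i$;
\item[(ii)] $g(x^i(h))=g(x^{i+1}(h))$ for every descent and all small $h$;
\item[(iii)] $g(x^0(h))>g(x^0(0))$ for all small $h>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem-chain}
A chain that carries an element of $\cG$ carries one of the coordinate functions.
\end{lemma}
\begin{proof}
We argue by induction on the expression of the carried map $g$. By (iii), $g$ is not a constant, and there is nothing to prove if it is a variable.

Let $g$ be a combination of terms with positive coefficients. At each step of the chain, all the terms move weakly in the same direction. So none of them moves when $g$ does not, and each satisfies (i) and (ii). One of them has a positive slope along $x^0(h)$, and is therefore carried.

Let $g=[z]_\pm$. By (ii) and monotonicity, $g(x^i(h))$ is nondecreasing in $i$. With (i) and (iii), this shows that every map $h\mapsto g(x^i(h))$ has a positive slope at $0$. Hence $g(x^i(h))\neq0$ for small $h>0$, and $z=g$ at these points. By continuity this also holds for $h=0$. So $z$ is carried.
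\end{proof}

For example, the chain $(h,0)\leq(h,h)\geq(0,h)$ carries $\max(x_1,x_2)$ but neither coordinate. We recover the fact that no exact net computes this map~\cite{BMMV}.

\section{Basics of reversible counter machines}\label{sec-machines}
A \emph{configuration} of a counter machine is a pair $(q,\nu)$, where $q$ belongs to a finite set of control states and $\nu\in\N^{\kappa+1}$ lists the counters, numbered from $0$ to $\kappa$. A \emph{rule} $e=(q,q',G,d)$ sends $(q,\nu)$ to $(q',\nu+d)$ when $\nu\in G$. Here $G=\prod_iG_i$, each factor is of the form $\{j\}$ or $\{j,j+1,\dots\}$ with $j\in\N$, and $G+d\subset\N^{\kappa+1}$. There are finitely many rules. The machine is \emph{deterministic} if the rules leaving a given state have disjoint sets $G$. It is \emph{reversible} if the rules entering a given state have disjoint sets $G+d$.

We use three classical facts. There is a partial recursive function with values in $\{0,1\}$ that has no total recursive extension~\cite{Rogers}. Every partial recursive function is computed by a deterministic counter machine~\cite{Minsky}. Finally, by a theorem of Morita~\cite{Morita}, every deterministic counter machine is simulated by a deterministic reversible machine with two more counters, initially zero. The latter reaches its final state exactly when the former does, with the same contents in the original counters.

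\begin{lemma}\label{lem-machine}
There is a deterministic reversible counter machine, with three distinct states $q_0,\qacc,\qrej$, such that:
\begin{itemize}
\item[--] no rule enters $q_0$, and no rule leaves $\qacc$ or $\qrej$;
\item[--] every rule has $q\neq q'$ and $d_0=1$;
\item[--] no recursive subset of $\N$ contains all the accepted inputs and no rejected input.
\end{itemize}
Here $\iota\in\N$ is accepted, or rejected, if the run from $(q_0,\nu^0)$, with $\nu^0=(0,\iota,0,\dots,0)$, reaches $\qacc$, or $\qrej$.
\end{lemma}
\begin{proof}
Take a deterministic reversible machine computing the partial function above, with counters $1,\dots,\kappa$. From its final state, go to one of two new states $\qacc,\qrej$ according to whether the output is zero. Split every rule with $q=q'$ into two rules $(q,q'',G,d)$ and $(q'',q,G+d,0)$, where $q''$ is a new state. Add the counter $0$, which every rule requires to be positive and increments. Lastly, add the state $q_0$, with one rule that requires counter $0$ to be zero, increments it, and leads to the old initial state. These operations preserve determinism and reversibility.
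\end{proof}

\emph{We fix this machine from now on.} Its counter $0$ records the time. We write $2^\nu$ for the vector $(2^{\nu_i})_i$, and multiply vectors entrywise.

\section{Gluing values of stopping games}\label{sec-glue}
The maximum of several values need not be a value. We show that it becomes one, after the addition of a fixed linear term, if an auxiliary variable $\sigma$ indicates which argument is the largest.

The construction must be positively homogeneous, with a variable $c$ in place of the constant $-1$. Since $-c$ is not order preserving, \emph{we may use only nonpositive constants}.

\subsection{Two slicing lemmas}
Let $\cK$ be a convex cone of bounded functions on a set $X$. Assume that $\cK$ contains the nonpositive constants and is stable under both truncations. Call a function \emph{approximable} if it is a uniform limit of elements of $\cK$. Let $0<\gamma\leq1$.

\begin{lemma}\label{lem-slice}
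Let $H$ be approximable, with $1\leq H\leq M$. Suppose that for every $t\geq1$, some $g_t\in\cK$ agrees with $H-t$ on the set $\{|H-t|\leq\gamma\}$. Then $H-M\in\cK$.
\end{lemma}
\begin{proof}
Take $\hat H\in\cK$ with $|\hat H-H|\leq\gamma/4$, and put
\[
\tilde g_t\coloneqq g_t+C\,[\hat H-t-\gamma/2]_++C\,[\hat H-t+\gamma/2]_-\in\cK .
\]
Where $|H-t|\leq\gamma/4$, both corrections vanish and $\tilde g_t=H-t$. Where $H-t\geq\gamma/4$, we have $\tilde g_t\geq\gamma/4$ if $C$ is large enough. Indeed, the second correction vanishes there, and either $g_t=H-t$, or $H-t>\gamma$ and the first correction is at least $C\gamma/4$. In the same way, $\tilde g_t\leq-\gamma/4$ where $H-t\leq-\gamma/4$. Thus, for $0<\delta\leq\gamma/4$,
\[
\big[[H-t]_+-\delta\big]_-=\big[[\tilde g_t]_+-\delta\big]_-\in\cK .
\]
Choose $\delta$ such that $(M-1)/\delta$ is an integer. The sum of the left-hand sides over $t=1,1+\delta,\dots,M-\delta$ is $H-M$.
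\end{proof}

\begin{lemma}\label{lem-glue}
Let $N\geq1$ be approximable, and let $w\in\cK$ satisfy $w\geq1$ and $N+w\leq M$. Suppose that for every $t\in\R$, some element of $\cK$ agrees with $N$ on $\{|w-t|\leq\gamma\}$. Then $N+w-M\in\cK$.
\end{lemma}
\begin{proof}
Fix $t\geq1$ and let $X_t\coloneqq\{|N+w-t|\leq\gamma/2\}$. On $X_t$ we have $1\leq N\leq t$. For $t'\geq1$, the set $X_t\cap\{|N-t'|\leq\gamma/2\}$ is contained in $\{|w-(t-t')|\leq\gamma\}$, so $N-t'$ agrees there with an element of $\cK$. Apply Lemma~\ref{lem-slice} to the restrictions to $X_t$. It shows that $N-t$, and hence $N+w-t$, agrees on $X_t$ with an element of $\cK$. Now apply Lemma~\ref{lem-slice} on $X$ to $H=N+w$.
\end{proof}

\subsection{The switch}
\begin{proposition}\label{prop-switch}
For every $B\geq1$ there is a positive integer $K$ with the following property. Let $m\geq1$, and let $\mu$ be the maximum or the minimum function on $\R^m$. Let $D\subset[-B,B]^m\times[-1,0]$ be a set of pairs $(\xi,\sigma)$ such that, for some $\gamma\in(0,1]$,
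\begin{equation}\label{e-star}
\text{for every $t\in\R$, there is an index $k$ with $\mu(\xi)=\xi_k$ on $D\cap\{|\sigma-t|\leq\gamma\}$.}
\end{equation}
Then there is an expression $\Gamma$, of horizon bounded by an absolute constant, such that
\[
\Gamma(\xi,\sigma,\alpha,c)=\mu(\xi)+\sigma+K(\alpha+c)
\]
whenever $c=-h\leq\sigma\leq0$ and one of the following holds:
\begin{itemize}
\item[(a)] all the entries of $\xi$ are equal;
\item[(b)] $h>0$, $(\xi/h,\sigma/h)\in D$ and $|\alpha-h|\leq h/4$.
\end{itemize}
\end{proposition}

The point is that $K$ does not depend on $m$, $D$ or $\gamma$.

\begin{proof}
It suffices to treat $h=1$ by an expression in $(\xi,\sigma,\alpha)$ with nonpositive constants. Replacing every constant $-t$ by $tc$ then gives the case $h>0$ by homogeneity, and the case $h=0$ by continuity. The positive constants $\lambda_i$ and $K_1$ below depend only on $B$.

\emph{Step 1: bounding the arguments.} Put
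\[
\eta_k\coloneqq\big[[\xi_k+2B\alpha]_+-4B\big]_-\in[-4B,0].
\]
In case (a) the $\eta_k$ are equal. In case (b) we have $0\leq\xi_k+2B\alpha\leq4B$, so that $\eta_k=\xi_k+2B\alpha-4B$. Hence the set $D'$ of the pairs $(\eta,\sigma)$ that arise in these two cases is bounded and satisfies~\eqref{e-star}.

We now regard $\eta,\sigma,\alpha$ as independent variables on $X\coloneqq D'\times[\frac12,2]$. Let $\cK$ consist of the restrictions to $X$ of the expressions with nonpositive constants.

\emph{Step 2: approximation.} Let $\zeta_k\coloneqq\eta_k+8B\alpha\in[0,16B]$. For an integer $J\geq1$, put $\delta\coloneqq16B/J$ and
\[
z_j\coloneqq\sum_k[\zeta_k-j\delta]_+\quad\text{if }\mu=\max,\qquad
z_j\coloneqq\Big[\zeta_1+J\sum_k[\zeta_k-(j+1)\delta]_-\Big]_+\quad\text{if }\mu=\min .
\]
In both cases $z_j\geq0$, with $z_j=0$ if $\mu(\zeta)\leq j\delta$, and $z_j\geq\delta$ if $\mu(\zeta)\geq(j+1)\delta$. So $\sum_{j=0}^{J-1}[z_j-\delta]_-$ is within $\delta$ of $\mu(\zeta)-16B$. The latter function is thus approximable.

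\emph{Step 3: gluing.} Choose $\lambda_1$ such that $N_1\coloneqq\mu(\zeta)-16B+\lambda_1\alpha\geq1$ on $X$. Consider a strip $\{|\alpha-t|\leq\gamma/8\}$ of $X$, and let $w\coloneqq\sigma+4\alpha\geq1$. On this strip, $|w-t'|\leq\gamma/2$ implies $|\sigma-(t'-4t)|\leq\gamma$, so that $\mu(\zeta)$ can be replaced by a single $\zeta_k$. By Lemma~\ref{lem-glue}, the function $N_1+\sigma+4\alpha-\lambda_2$ agrees on each strip with an element of $\cK$.

Add $\lambda_3\alpha$ to this function to obtain an approximable function $N_2\geq1$. Lemma~\ref{lem-glue}, applied on $X$ with $w=2\alpha$, gives $N_2+2\alpha-\lambda_4\in\cK$. We are free to add nonnegative multiples of $\alpha$ and nonpositive constants. So there are $K_1\geq10B$ and an expression $g$ with nonpositive constants such that
\[
g=\mu(\eta)+\sigma+K_1(2\alpha-1)\qquad\text{on }X .
\]

\emph{Step 4: removing the bounds.} Let $g'\coloneqq\eta_1+\sigma+K_1(2\alpha-1)$, and let $(\eta,\sigma)\in D'$. Since $g$ is nondecreasing in $\alpha$, both $g$ and $g'$ are at most $0$ when $\alpha\leq\frac12$, and at least $2K_1$ when $\alpha\geq2$. Both lie in $[0,2K_1]$ when $|\alpha-1|\leq\frac14$. In case (a), they coincide when $\frac12\leq\alpha\leq2$. Therefore, in both cases (a) and (b),
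\[
\big[[g]_+-2K_1\big]_-+[g']_-+[g'-2K_1]_+=\mu(\eta)+\sigma+2K_1\alpha-3K_1 .
\]
In both cases we also have
\[
\mu(\eta)+[\xi_1+2B\alpha]_-+[\xi_1+2B\alpha-4B]_+=\mu(\xi)+2B\alpha-4B .
\]
Combining these identities, and adding a nonnegative multiple of $\alpha$ and a nonpositive constant, we obtain $\mu(\xi)+\sigma+K(\alpha-1)$ for any integer $K\geq3K_1+4B$.

The approximants of Step~2 have horizon at most $3$, and Lemma~\ref{lem-slice} is used at four nested levels. So the horizon of $\Gamma$ is bounded by an absolute constant.
\end{proof}

\section{A counter machine as a piecewise-linear map}\label{sec-map}

\subsection{Modes and gates}
Replace every rule $e=(q,q',G,d)$ by a path of length $10$ from $q$ to $q'$, with nine new \emph{inner} vertices. We number the positions on this path from $0$ (at $q$) to $10$ (at $q'$). The vertices of the resulting undirected graph are called \emph{modes}. We denote by $\mathcal B(q,j)$ the set of modes at distance at most $j$ from $q$.

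The map will be defined on a box $\Omega$, whose coordinates are:
\begin{itemize}
\item[--] $c\in[-1,0]$, and we always write $h\coloneqq-c$;
\item[--] $a,b,r,s\in[-1,1]$;
\item[--] two vectors $u^q,v^q\in[-1,1]^{\kappa+1}$ for every control state $q$;
\item[--] a \emph{marker} $g_m\in[0,3]$ for every mode $m$.
\end{itemize}
The configuration $(q,\nu)$ will be stored as $u^q=-v^q=h2^\nu$, and $s$ will serve as a clock.

For a set $A$ of modes, put
\[
p_A\coloneqq\Big[1-\sum_{m\in A}[g_m-1]_+\Big]_+,\qquad p'_A\coloneqq\sum_{m\notin A}[g_m-1]_+ .
\]
Both $-p_A$ and $p'_A$ are in $\cG$. For a function $z$ on $\Omega$ and an integer $C\geq\max_\Omega|z|$, define
\begin{equation}\label{e-gate}
\langle z\rangle_A\coloneqq[z-Cp_A]_++[z+Cp'_A]_- .
\end{equation}
Both terms are in $\cG$ if $z$ is. We say that the \emph{gate} $A$ is \emph{open} at a point if $p_A=p'_A=0$ there, in which case $\langle z\rangle_A=z$. It is \emph{closed} if $p_A\geq1$ and $p'_A\geq1$, in which case both terms vanish. At every point, $\langle z\rangle_A$ is a nondecreasing $1$-Lipschitz function of $z$, which vanishes at $z=0$.

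\subsection{Tests}
Let $\ell$ be a linear form with nonnegative coefficients. To \emph{test} $\ell\leq0$ on $A$ means to introduce the function $[\ell-Cp_A]_+$. To test $\ell\geq0$ on $A$ means to introduce $[\ell+Cp'_A]_-$. An equality gives both functions, and vector equalities are tested entrywise. The \emph{tests} are the following elements of $\cG$.
\begin{itemize}
\item[(T1)] For each control state $q$, we test $u^q+v^q=0$ on $\mathcal B(q,9)$.
\item[(T2)] For each control state $q\neq q_0$, we test $s+v^q_0=0$ on $\mathcal B(q,4)$. We test $s+v_0^{q_0}\leq0$ and $s\geq0$ on $\mathcal B(q_0,4)$.
\item[(T3)] On the set $A_e$ of the inner modes of each rule $e=(q,q',G,d)$, we test
\[
\ell_e\coloneqq u^{q'}+2^dv^q=0,\qquad \ell'_e\coloneqq2^d(u^q+v^q)=0,\qquad s+v_0^q\geq0,\qquad s+2v^q_0\leq0 .
\]
On the same set, we test $u^q_i+2^jc=0$ if $G_i=\{j\}$, and $u^q_i+2^jc\geq0$ if $G_i=\{j,j+1,\dots\}$.
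\item[(T4)] We test $r\leq0$ on the set of all modes other than $\qrej$.
\item[(T5)] The function $\big[\sum_m[g_m-\frac52]_+-\frac12\big]_-$ is a test. So is $[g_m+g_{m'}-3]_+$, for every pair of distinct nonadjacent modes.
\item[(T6)] The four summands of
\[
E_a\coloneqq[a+c]_++\big[a+c+[r+2c]_+\big]_-,\qquad
E_b\coloneqq\big[b+c+\tfrac1{10}[s+\tfrac32c]_-\big]_++[b+c]_-
\]
are tests.
\end{itemize}
We list the tests as $Z_1,Z_2,\dots$ and put $\Sigma\coloneqq\sum_jZ_j$.

Suppose that the tests (T5) are smaller than $\frac12$ in absolute value at some point. Then some mode $m$ has $g_m>\frac52$, and every mode at distance at least $2$ from $m$ has a marker smaller than $1$. We choose such an $m$ and call it the \emph{current mode}. A gate is open if it contains $m$ and all its neighbours, and closed if it contains none of these modes. In particular,
\begin{equation}\label{e-ball}
\mathcal B(q,j)\text{ is open if }\operatorname{dist}(m,q)\leq j-1,\text{ and closed if }\operatorname{dist}(m,q)\geq j+2 .
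\end{equation}

\subsection{Bumps and readers}
For a control state $q$, define the corrected register
\[
Y^q\coloneqq u^q+\sum_{e\text{ entering }q}\big(\langle\ell'_e\rangle_{A_e}-\langle\ell_e\rangle_{A_e}\big).
\]
Suppose that the current mode is at a position between $2$ and $8$ on the path of $e=(q,q',G,d)$. Then $A_e$ is open, and the gates $A_{e'}$ of the other rules are closed. So
\begin{equation}\label{e-Y}
Y^q=u^q,\qquad Y^{q'}=2^du^q .
\end{equation}
These identities are exact, even when the tests do not vanish.

For a configuration $(q,\nu)$, put
\[
\phi_i\coloneqq2^{-\nu_i}Y^q_i+c+\Sigma,\qquad
P_\pm\coloneqq300\Big(\sum_{i=0}^\kappa[\phi_i]_\pm+\sum_j[Z_j]_\pm\Big),
\]
and define the \emph{bump}
\begin{equation}\label{e-bump}
\begin{aligned}
\Psi_{q,\nu}&\coloneqq\big[[\phi_0-c+P_-]_++P_++c\big]_--[P_++c]_-\\
&=\min\big([h+\phi_0+P_-]_+,\,[h-P_+]_+\big).
\end{aligned}
\end{equation}
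We have $0\leq\Psi_{q,\nu}\leq h$. If $\Psi_{q,\nu}>0$, then $P_+<h$ and $-P_-<h+\phi_0<2h$. Hence $\sum_i|\phi_i|+\sum_j|Z_j|<h/100$, which gives
\begin{equation}\label{e-small}
h>0,\qquad\sum_j|Z_j|\leq\frac h{100},\qquad|2^{-\nu_i}Y_i^q-h|\leq\frac h{100}\quad(0\leq i\leq\kappa).
\end{equation}

Next, let
\[
S_q\coloneqq\sum_i(u_i^q+v_i^q)+a+c+\Sigma .
\]
The functions $\phi_i$ and $\phi_0-c$ are linear forms in $u^q$, $c$ and the $Z_j$, with coefficients in $[0,2]$. So the first line of~\eqref{e-bump} is a difference of two expressions in these quantities, without constants. The linear forms obtained by erasing their truncations have coefficients bounded in terms of $\kappa$ only. By Lemma~\ref{lem-compl}, there is a positive integer $\Lambda$, independent of $(q,\nu)$, such that
\[
\Lambda S_q\pm4\Psi_{q,\nu}\in\cG ,
\]
with a bounded horizon.

For $q\neq\qrej$, the \emph{reader} of $q$ is $R_q\coloneqq\langle\Lambda S_q\rangle_{\mathcal B(q,7)}$, where we take $C\geq4+\max_\Omega|\Lambda S_q|$ in~\eqref{e-gate}. With the same constant $C$, we put
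\begin{equation}\label{e-xi}
R\coloneqq\sum_{q\neq\qrej}R_q,\qquad
\xi^\pm_{q,\nu}\coloneqq\big\langle\Lambda S_q\pm4\Psi_{q,\nu}\big\rangle_{\mathcal B(q,7)}+\sum_{q'\neq q,\qrej}R_{q'} .
\end{equation}
These functions are in $\cG$, with a bounded horizon. The difference $\xi^\pm_{q,\nu}-R$ lies between $0$ and $\pm4\Psi_{q,\nu}$. It equals $0$ when the gate $\mathcal B(q,7)$ is closed, and $\pm4\Psi_{q,\nu}$ when it is open.

\subsection{Description of the map}
Let $K$ be the constant of Proposition~\ref{prop-switch} for $B\coloneqq\Lambda+4$. Put
\[
\alpha_a\coloneqq a+E_b,\qquad\alpha_b\coloneqq b+E_a .
\]
Both are in $\cG$, and
\begin{equation}\label{e-units}
\alpha_a=\alpha_b=a+b+c\qquad\text{if }r\leq2h\text{ and }s\geq\tfrac32h .
\end{equation}
For $0\leq\varepsilon\leq1$, put
\[
\omega_\varepsilon\coloneqq\varepsilon[s+\tfrac32c]_++[r+c]_++c,\qquad\sigma_\varepsilon\coloneqq[\omega_\varepsilon]_-\in[-h,0].
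\]
Both $\sigma_\varepsilon$ and $\omega_1-\sigma_\varepsilon=(1-\varepsilon)[s+\frac32c]_++[\omega_\varepsilon]_+$ are in $\cG$.

Given two functions $\beta,\sigma$ on $\Omega$, define
\begin{align}
H^+(\alpha)&\coloneqq R+\beta+\sigma+K(\alpha+c)+c,\notag\\
H^-(\alpha)&\coloneqq R-\beta+\sigma+K(\alpha+c)+4\alpha,\notag\\
\Phi(\beta,\sigma)&\coloneqq[H^+(\alpha_a)]_++[H^+(\alpha_b)]_-+[H^-(\alpha_b)]_++[H^-(\alpha_a)]_-+2(\omega_1-\sigma).\label{e-Phi}
\end{align}
At a point where $\alpha_a=\alpha_b=\alpha$, both $\beta$ and $\sigma$ cancel:
\begin{equation}\label{e-cancel}
\Phi(\beta,\sigma)=2R+2K(\alpha+c)+4\alpha+c+2\omega_1 .
\end{equation}

\begin{definition}
For an input $\iota\in\N$, with initial configuration $(q_0,\nu^0)$, we set
\[
\beta_\iota\coloneqq\xi^+_{q_0,\nu^0}-R,\qquad F_\iota\coloneqq\Phi(\beta_\iota,\sigma_0):\Omega\to\R .
\]
\end{definition}

The map $F_\iota$ is given by a fixed formula, made of truncations and of affine combinations with rational coefficients of either sign. Only the coefficient $2^{-\iota}$ in this formula depends on $\iota$. So a rational ReLU net for $F_\iota$ can be computed from $\iota$.

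\section{The map as the value of a stopping game}\label{sec-proof}
When the run on $\iota$ is finite, we denote it by $(q_k,\nu^k)$, $0\leq k\leq T$. Note that $\nu^k_0=k$.

\subsection{Rejected inputs}
\begin{proposition}\label{prop-rej}
If $\iota$ is rejected, then $F_\iota\notin\cG$.
\end{proposition}
\begin{proof}
Let $\theta\coloneqq1/(K+20)$. We construct a chain with $c=-h$. It starts at the point
\[
a=b=h,\qquad u^{q_0}=-v^{q_0}=h2^{\nu^0},\qquad g_{q_0}=3,
\]
whose remaining coordinates are zero. It then proceeds as follows.
\begin{enumerate}
\item Raise $b$ to $(1+\theta)h$, and lower it back to $h$. Raise $s$ to $h$.
\item For $k=0,\dots,T-1$, do the following. Raise all the entries of $u^{q_{k+1}}$ and $v^{q_{k+1}}$ to $1$. Lower them to $u^{q_{k+1}}=-v^{q_{k+1}}=h2^{\nu^{k+1}}$. Then walk along the path of the rule applied at time $k$, by raising the next marker to $3$ and then lowering the previous one to $0$. When the only nonzero marker is at position $5$, raise $s$ from $2^kh$ to $2^{k+1}h$.
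\item Raise the entries of $u^{q_0}$ to $1$. Raise $r$ to $3h$. Lower $a$ to $(1-\theta)h$.
\end{enumerate}
For small $h$, this chain lies in $\Omega$.

All the tests vanish along the chain. For (T5) and (T6), this is immediate. For a test on a set $A$, there are two cases. If no nonzero marker is in $A$, the gate is closed. Otherwise, the tested relation holds by construction. Likewise $R=0$, because for $q\neq\qrej$ either $\mathcal B(q,7)$ is closed or $S_q=0$. Thus $\alpha_a=a$ and $\alpha_b=b$. At the points where $a=b=h$, equation~\eqref{e-cancel} gives
\begin{equation}\label{e-along}
F_\iota=h+2[s-\tfrac32h]_++2[r-h]_+ .
\end{equation}

This formula also holds at the two other points. At the point where $b=(1+\theta)h$, we have $\beta_\iota=4h$ and $\sigma_0=-h$. For $\alpha\in\{a,b\}$ we get
\[
H^+(\alpha)=2h+K(\alpha-h)\geq0,\qquad H^-(\alpha)=-h+(K+4)(\alpha-h)\leq0 .
\]
So only the terms of~\eqref{e-Phi} with $\alpha_a=h$ contribute, and~\eqref{e-along} follows. At the last point, we have $\beta_\iota=0$ and $\sigma_0=0$. For $\alpha\in\{a,b\}$ we get
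\[
H^+(\alpha)=-h+K(\alpha-h)\leq0,\qquad H^-(\alpha)=4h+(K+4)(\alpha-h)\geq0 .
\]
So only the terms with $\alpha_b=h$ contribute, and~\eqref{e-along} follows again.

The coordinates $s$ and $r$ vanish for $h=0$, and no descent changes them. By~\eqref{e-along}, the chain carries $F_\iota$. However, it carries no coordinate. The only coordinates that satisfy (iii) are $a$, $b$ and the entries of $u^{q_0}$. The first two violate (ii), and the others violate (i). We conclude by Lemma~\ref{lem-chain}.
\end{proof}

\subsection{Accepted inputs}
Suppose that $\iota$ is accepted. We abbreviate $\Psi_k\coloneqq\Psi_{q_k,\nu^k}$ and $\xi_k^\pm\coloneqq\xi^\pm_{q_k,\nu^k}$. Let $I_k\coloneqq[0.6\cdot2^k,\,1.8\cdot2^k]$, except that $I_0$ is extended to $-\infty$ and $I_T$ to $+\infty$. Consecutive intervals overlap in a length of at least $0.6$. The next lemma shows that the bumps of the run fit together into a single function $\beta$, the tube, and that the clock tells which bump to read.

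\begin{lemma}\label{lem-tube}
There is a function $\beta\geq0$ on $\Omega$ with the following properties.
\begin{itemize}
\item[(i)] We have $\max_k\xi^+_k=R+\beta$ and $\min_k\xi^-_k=R-\beta$. Where $\beta=0$, all the $\xi^\pm_k$ equal $R$.
\item[(ii)] If $h>0$ and $s/h\in I_l$, then $\xi_l^\pm=R\pm\beta$.
\item[(iii)] Where $\beta>0$, we have $h>0$, $r\leq h$, $s\leq2^{T+1}h$, $|\xi_k^\pm|\leq Bh$ for all $k$, $|\alpha_a-h|\leq h/4$ and $|\alpha_b-h|\leq h/4$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a point of $\Omega$. If some $\Psi_k$ is positive, then~\eqref{e-small} holds and there is a current mode $m$. Call $k$ \emph{visible} if $\Psi_k>0$ and $\operatorname{dist}(m,q_k)\leq8$. By~\eqref{e-ball}, we have $\xi_k^\pm=R$ when $k$ is not visible, and $\xi^\pm_k=R\pm4\Psi_k$ when $\operatorname{dist}(m,q_k)\leq6$. If no index is visible, we put $\beta=0$ and there is nothing more to prove. Assume that some index is visible.

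If $k$ is visible, the tests (T1) of $q_k$ are open. By~\eqref{e-small}, the number $-v_0^{q_k}$ is then within $0.02h$ of $Y_0^{q_k}$, hence within $0.03\cdot2^kh$ of $2^kh$. If moreover $\operatorname{dist}(m,q_k)\leq3$, the tests (T2) of $q_k$ are open, and so
\begin{equation}\label{e-clock}
s/h\in J_k,\qquad\text{where }J_0\coloneqq[-0.01,\,1.05]\text{ and }J_k\coloneqq[0.95\cdot2^k,\,1.05\cdot2^k]\text{ for }k\geq1 .
\end{equation}
Here we used that the run never returns to $q_0$. The interval $J_k$ is contained in $I_k$ and meets no other $I_l$.

\emph{First case: $m$ is at distance at most $1$ from a control state $q$.} Every visible $k$ has $q_k=q$. By~\eqref{e-clock}, there is only one such index, and $s/h\in I_l$ holds only for $l=k$. Properties (i) and (ii) hold with $\beta\coloneqq4\Psi_k$.

\emph{Second case: $m$ is at a position $j\in\{2,\dots,8\}$ on the path of a rule $e=(q,q',G,d)$.} A visible index $k'$ has $q_{k'}=q$ or $q_{k'}=q'$. Put $\nu\coloneqq\nu^{k'}$ in the first case, and $\nu\coloneqq\nu^{k'}-d$ in the second. By~\eqref{e-Y} and~\eqref{e-small},
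\[
|2^{-\nu_i}u^q_i-h|\leq h/100\qquad(0\leq i\leq\kappa).
\]
At most one integer vector satisfies these inequalities, so $\nu$ does not depend on $k'$. The tests (T3) are open, so the relations that they impose on $u^q_i+2^{j'}c$ hold up to $h/100$. Since $\nu$ is an integer vector, this forces $\nu\in G$.

Let $k\coloneqq\nu_0\geq0$. The rule $e$ sends $(q,\nu)$ to $(q',\nu+d)$, and one of these configurations belongs to the run. By determinism and reversibility, both do, at the times $k$ and $k+1$. By~\eqref{e-Y}, the functions $\phi_i$ of these two configurations coincide at our point. Hence the visible indices are exactly $k$ and $k+1$, and we can put
\[
\beta\coloneqq4\Psi_k=4\Psi_{k+1} .
\]
We have $\xi_k^\pm=R\pm\beta$ if $j\leq6$, and $\xi^\pm_{k+1}=R\pm\beta$ if $j\geq4$. This proves (i).

The two tests of (T3) that involve $s$ give $0.95\cdot2^k\leq s/h\leq1.05\cdot2^{k+1}$. So $s/h\in I_l$ implies $l\in\{k,k+1\}$. By~\eqref{e-clock}, it implies $l=k$ if $j\leq3$, and $l=k+1$ if $j\geq7$. This proves (ii).

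It remains to check (iii). In both cases we found $-0.01h\leq s\leq1.05\cdot2^Th$. The run avoids $\qrej$, so $\operatorname{dist}(m,\qrej)\geq2$ and the test (T4) is open. Thus $r\leq h/100$, and $E_a=a+c$. The tests (T6) now give $|a-h|\leq0.01h$ and $-0.01h\leq b-h\leq0.17h$, whence the bounds on $\alpha_a$ and $\alpha_b$. Finally, at most two control states are within distance $8$ of $m$, and the readers of the others are closed. For those that are within distance $8$, the tests (T1) are open, so $|S_q|\leq2\sum_j|Z_j|\leq h/50$. Hence $|\xi^\pm_k|\leq\Lambda h/25+4h\leq Bh$.
\end{proof}

\begin{proposition}\label{prop-acc}
There is an integer $L_0$ such that, for every accepted input $\iota$, the map $F_\iota$ is given on $\Omega$ by an expression of horizon at most $L_0$.
\end{proposition}
\begin{proof}
Let $\beta$ be as in Lemma~\ref{lem-tube}, and let $\varepsilon\coloneqq2^{-T-1}$. We first show that
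\begin{equation}\label{e-same}
F_\iota=\Phi(\beta,\sigma_\varepsilon)\qquad\text{on }\Omega .
\end{equation}
Where $\alpha_a=\alpha_b$, this follows from~\eqref{e-cancel}. Elsewhere, \eqref{e-units} shows that $r>2h$ or $s<\frac32h$, and either inequality gives $\sigma_\varepsilon=\sigma_0$. If $\beta=0$, then $\beta_\iota=0$ by Lemma~\ref{lem-tube}(i). If $\beta>0$, then (iii) excludes $r>2h$. So $s/h\in I_0$, and $\beta=\xi_0^+-R=\beta_\iota$ by (ii). This proves~\eqref{e-same}.

Now let $D^\pm$ be the set of the pairs $\big((\xi^\pm_k/h)_{0\leq k\leq T},\,\sigma_\varepsilon/h\big)$, taken at the points where $\beta>0$. At these points, (iii) gives
\[
\sigma_\varepsilon/h=\varepsilon\,[s/h-\tfrac32]_+-1 .
\]
Consider those among them at which $|\sigma_\varepsilon/h-t|\leq\varepsilon/8$, for a given $t$. There, $\max(s/h,\frac32)$ varies in an interval of length $\frac14$. So either $s/h\leq\frac74$ at all these points, or $s/h$ itself varies in an interval of length $\frac14$. In both cases $s/h$ stays in a single $I_l$. By (i) and (ii), condition~\eqref{e-star} holds for $D^+$ with $\mu=\max$, and for $D^-$ with $\mu=\min$.

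Let $\Gamma^\pm$ be the expressions given by Proposition~\ref{prop-switch}, and let $\alpha\in\{\alpha_a,\alpha_b\}$. Case (a) of that proposition applies where $\beta=0$, and case (b) applies where $\beta>0$. Hence, on the whole of $\Omega$,
\[
R\pm\beta+\sigma_\varepsilon+K(\alpha+c)=\Gamma^\pm(\xi^\pm_0,\dots,\xi^\pm_T,\sigma_\varepsilon,\alpha,c).
\]
All the arguments on the right are in $\cG$. So the four functions $H^\pm(\alpha_a)$, $H^\pm(\alpha_b)$ formed with $(\beta,\sigma_\varepsilon)$ are in $\cG$. Since $\omega_1-\sigma_\varepsilon\in\cG$, formula~\eqref{e-Phi} gives $\Phi(\beta,\sigma_\varepsilon)\in\cG$. All the horizons involved are bounded independently of $\iota$ and $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}
An increasing affine change of each coordinate identifies $\Omega$ with a cube $[0,1]^n$. It preserves $\cG$ and the horizon, and $n$ depends only on the fixed machine. Suppose that a recursive set as in the theorem exists. Consider the inputs $\iota$ for which $F_\iota$ is order preserving and its net belongs to this set. The first condition is decidable by Tarski's theorem~\cite{Tarski}, so these inputs form a recursive set. It contains all the accepted inputs by Proposition~\ref{prop-acc}, and no rejected input by Proposition~\ref{prop-rej}. This contradicts Lemma~\ref{lem-machine}.\qed

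\section{Some applications to ReLU neural nets}\label{sec-appli}
Let $n$ and $L_0$ be as in Theorem~\ref{th-main}. Two nets are \emph{equivalent} if they compute the same map on $[0,1]^n$.

\subsection{Exactness of interval bounds}
\begin{corollary}\label{cor-ibp}
It is undecidable whether a given rational ReLU net with $n$ inputs is equivalent to an exact ReLU net. For every fixed $L\geq L_0$, this remains true if the exact net is required to have at most $L$ hidden layers.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th-main} and Proposition~\ref{prop-exact}.
\end{proof}

By contrast, as soon as a positive tolerance is allowed, the answer is always yes~\cite{BMV}.

\subsection{The size of exact nets}
\begin{corollary}\label{cor-size}
For every computable function $\varphi:\N\to\N$, there is a rational ReLU net with $n$ inputs, of some bit size $N$, with the following two properties. It is equivalent to an exact net with at most $L_0$ hidden layers. Every exact net equivalent to it, of any depth and with any real weights, has more than $\varphi(N)$ neurons.
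\end{corollary}
\begin{proof}
Consider the set of rational nets that are equivalent to an exact net with at most $\varphi(N)$ neurons, where $N$ is their bit size. There are finitely many architectures of that size, and for each of them the existence of suitable weights is a first-order sentence over the reals. So this set is recursive~\cite{Tarski}. If the corollary failed, the set would contain every net computing the value of a game of horizon at most $L_0$. By Proposition~\ref{prop-exact}, it contains no net computing an order-preserving map outside $\cG$. This contradicts Theorem~\ref{th-main}.
\end{proof}

\begin{remark}[Other activations]
Lemma~\ref{lem-chain} remains true if expressions may use arbitrary continuous nondecreasing piecewise-linear activations $\rho$. Indeed, suppose that $\rho(z)$ is carried. As before, it has a positive slope along every $x^i(h)$. So $\rho$ increases strictly to the right of each point $z(x^i(0))$. These points have the same image under $\rho$, so they coincide, and $z$ is carried. Hence the maps $F_\iota$ with $\iota$ rejected remain out of reach. Exact representability is thus undecidable for nets with nonnegative weights over any family of such activations that contains both truncations.
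\end{remark}

\begin{remark}
We have not tried to optimize $n$ or $L_0$. In dimension $1$, every nondecreasing continuous piecewise-linear map on $[0,1]$ is a value~\cite{BMMV}. We do not know the least dimension in which the problem is undecidable.
\end{remark}

\end{document}
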